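\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1: }}{\hfill\rule{2mm}{2mm}\par\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\f}{\mathbf f}
\newcommand{\dd}{\mathbf d}

\title{Quantitative Relative Judgments by Halving:\\From Convex Losses to Linear Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Quantitative Relative Judgment Aggregation (QRJA) is the problem of assigning scores to candidates so that their differences best fit $m$ reported differences. Xu, Zhang, Cheng and Conitzer showed that for every constant $p\ge1$, the $\ell_p$ version can be solved to high accuracy in time $m^{1+o(1)}$. We give a simpler proof, which treats all $p\ge 1$ together and needs neither a nonlinear flow solver nor a conversion of approximate dual solutions into primal ones. We interpolate each loss term at the offsets $0,\pm1,\pm2,\pm4,\dots$ from the current solution. An ordinary minimum-cost circulation minimizes the interpolated loss, and two applications of convexity show that this halves the optimality gap. We also shorten the hardness proof for $p<1$ and strengthen its conclusion to a constant factor.
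\end{abstract}

\section{Introduction}
\label{sec:intro}

In {\em social choice}, the opinions to be combined sometimes say by how much one candidate is better than another. \citet{CFBL16} studied rules for aggregating such opinions, and \citet{ZCC19} connected the rule that minimizes total absolute error to minimum-cost flow. \citet{XZCC24} extended the model to general loss functions, named it {\em quantitative relative judgment aggregation} (QRJA), and applied it to predicting contest results. Their main theorem is that QRJA with loss $t^p$ can be solved in almost-linear time for each constant $p\ge1$.

Their proof, the only one we know of, has two cases. For $p>1$, it passes to a Lagrangian dual over the unit ball of the conjugate norm and turns the norm constraint into a penalty. It then calls the {\em convex-cost} flow solver of \citet{CKLPPS22}, bounds the norm of the resulting flow from below so that it can be rescaled, and recovers scores from approximate optimality conditions. The error must be controlled through each of these steps. The argument degenerates at $p=1$, which is handled separately with {\em linear} minimum-cost flow and shortest paths.

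In this paper, we show that the two tools used for $p=1$ are enough for every $p\ge1$. The proof works with the scores throughout and solves each subproblem exactly, so it contains only one error estimate.

\medskip\noindent\textbf{Our Contributions.}
{\bf (1)} We reprove the almost-linear time theorem at full strength in Section~\ref{sec:algorithm}. We import only algorithms for linear minimum-cost flow and shortest paths. The nonlinearity is handled by one line, inequality~\eqref{eq:key}, which adapts an idea of \citet{CPW21}.
{\bf (2)} The proof is a black-box reduction, so it also covers other convex losses and benefits from any faster algorithm for linear flows.
{\bf (3)} For $p<1$, we show in Section~\ref{sec:hardness} that the reduction of \citet{XZCC24} needs neither its auxiliary candidates nor its weights. This improves the hardness factor from $1+\Omega(1/n^2)$ to $1+\Omega(1)$.

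\section{Motivating Examples}
\label{sec:examples}

Two small examples show the two devices in the proof. Nothing later depends on them.

\medskip\noindent\textbf{Example 1.} A linear flow solver can minimize convex piecewise-linear losses, at the price of about one arc per piece. A uniform grid fine enough for high accuracy has too many pieces. We use a grid that is fine near the current solution and coarse far from it, and we move the grid after every step. Figure~\ref{fig:example} shows this for a single judgment.

\begin{figure}[htbp]
\centering
\begin{tabular}{c|ccccccc}
\hline
Current difference $\diagdown$ Offset & 0 & 1 & 2 & 4 & 8 & 16 & 32\\
\hline
0 & 441 & 400 & 361 & 289 & 169 & \textbf{25} & 121\\
16 & 25 & 16 & 9 & \textbf{1} & 9 & 121 & 729\\
20 & 1 & \textbf{0} & 1 & 9 & 49 & 225 & 961\\
\hline
\end{tabular}
\caption{The loss $(t-21)^2$, sampled at doubling offsets from the current difference. The best offset in each row gives the next row. With many judgments, a flow computation chooses all offsets together.}
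\label{fig:example}
\end{figure}

\noindent\textbf{Example 2.} The flow solver expects integers, and rounding can destroy convexity. Rounding $|t|/2$ up at $t=0,1,2,3$ gives $0,1,1,2$, which is not a convex sequence. Adding $2t^2$ gives $0,3,9,20$, which is. If the loss is first multiplied by a large number, this repair has a negligible effect on the optimal value.

\section{Problem Formulation}
\label{sec:formulation}

We recall the problem as posed by \citet{XZCC24}, and then state the flow routine we use.

\begin{definition}[$\ell_p$ QRJA]
An instance has candidates $1,\dots,n$ and $m$ \textbf{judgments} $(a_i,b_i,y_i)$ with weights $w_i\ge0$. Judgment $i$ asserts that candidate $a_i$ exceeds candidate $b_i$ by $y_i\in\R$. Write $\Delta_i\x=x_{a_i}-x_{b_i}$. The goal is to minimize, over $\x\in\R^n$,
\[
F(\x)=\sum_{i=1}^m\phi_i(\Delta_i\x),\qquad\text{where }\ \phi_i(t)=w_i|t-y_i|^p .
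\]
\end{definition}

We discard judgments with $a_i=b_i$ and candidates that appear in no judgment, so $n\le2m$. Let $W\ge1$ be an upper bound on all $w_i$ and $|y_i|$. As usual for high-accuracy algorithms, $p$ and the inputs are available to any requested precision, so evaluating $\phi_i$ takes time polynomial in the number of bits involved. Hidden constants may depend on $p$.

A {\em circulation} in a directed graph is a flow that is conserved at every vertex.

\begin{fact}[Linear minimum-cost circulation]
\label{fact:flow}
Consider a directed multigraph with $n$ vertices, $M$ arcs, integer capacities $0\le u_e\le U$ and integer costs $|\kappa_e|\le U$, where $U\ge2$. In time $(n+M)^{1+o(1)}\log^{O(1)}U$, with high probability, one can find a circulation $\f$ with $0\le f_e\le u_e$ and a vector $\dd\in\Z^n$ such that every arc $e=(a,b)$ satisfies
\begin{equation}
\label{eq:slack}
f_e<u_e\ \Rightarrow\ d_b-d_a\le\kappa_e,
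\qquad\qquad
f_e>0\ \Rightarrow\ d_b-d_a\ge\kappa_e .
\end{equation}
\end{fact}

Here $\f$ is an exact minimum-cost circulation, computed by \citet[Theorem~1.1]{CKLPPS22}. Its residual graph has no negative cycle. The vector $\dd$ lists the distances in that graph from a new source joined to all vertices by arcs of length $0$, computed by \citet[Theorem~1.1]{BNW22}. Conditions~\eqref{eq:slack} are the triangle inequalities for these distances.

Any proof of Theorem~\ref{thm:main} below must use or supply a fast algorithm of this kind, because $\ell_1$ QRJA already contains flow problems \citep{ZCC19}. For instance, a judgment $(a,b,0)$ for each edge of a graph, together with one heavy judgment $(s,t,1)$, encodes minimum $s$--$t$ cut.

\section{Computational Aspects of $\ell_p$ QRJA}
\label{sec:theory}

Section~\ref{sec:algorithm} gives the algorithm for $p\ge1$, and Section~\ref{sec:hardness} gives the hardness result for $p<1$.

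\subsection{Almost-Linear Time When $p\ge1$}
\label{sec:algorithm}

The following is Theorem~1 of \citet{XZCC24}. As in their proof, randomness enters only through the flow and shortest-path routines.

\begin{theorem}
\label{thm:main}
Fix constants $p\ge1$ and $c>0$. For instances of $\ell_p$ QRJA with $W\le m^{O(1)}$, a vector $\x$ with $F(\x)\le\min F+\exp(-\log^c m)$ can be found in time $m^{1+o(1)}$ with high probability.
\end{theorem}

\begin{proofof}{Theorem~\ref{thm:main}}
Let $\eps=\exp(-\log^cm)$. We round the problem to an integer one and solve that exactly.

\smallskip\noindent{\em Rounding.}
If the sorted coordinates of $\x$ have a gap wider than $W$, narrowing that gap to $W$ increases no $|\Delta_i\x-y_i|$. Hence $F$ has a minimizer $\x^*\in[0,nW]^n$. On $[-nW,nW]$, every $\phi_i$ is Lipschitz with constant $L=pW(2nW)^{p-1}$. Put $Q=\lceil m(L+4n^2W^2)/\eps\rceil$, and for $t\in\Z$ and $\z\in\Z^n$ define
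\[
\psi_i(t)=Q^3\phi_i(t/Q)+\eta_i(t)+2t^2,
\qquad\qquad
\Psi(\z)=\sum_{i=1}^m\psi_i(\Delta_i\z).
\]
Here $\eta_i(t)\in[0,2]$ is the error made in rounding the first term up to an integer: we compute an estimate $v$ of that term within $\frac12$ by a fixed deterministic procedure, and take $\lceil v+\frac12\rceil$. The second differences of the three terms are at least $0$, $-4$ and $4$, respectively. So $\psi_i$ is integer-valued and convex, and $\psi_i(t)\ge|t|$. We extend it to $\R$ by linear interpolation.

Let $\z^*$ be any minimizer of $\Psi$ over $\Z^n$, and let $\z^\circ=\lfloor Q\x^*\rfloor$. Since $|\Delta_i\z^\circ|\le QnW$ and $|\Delta_i\z^\circ/Q-\Delta_i\x^*|\le1/Q$,
\[
F(\z^*/Q)\le\frac{\Psi(\z^*)}{Q^3}\le\frac{\Psi(\z^\circ)}{Q^3}
\le F(\x^*)+\frac{mL}{Q}+\frac{m(2+2Q^2n^2W^2)}{Q^3}\le F(\x^*)+\eps .
\]
It therefore suffices to minimize $\Psi$ over $\Z^n$.

\smallskip\noindent{\em Iterating.}
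Let $B=\Psi(\mathbf 0)$, let $R$ be the least power of two above $2B$, and let
\[
S=\{0,\pm1,\pm2,\pm4,\dots,\pm R\}.
\]
Given $\z\in\Z^n$ with $\Psi(\z)\le B$, put $h_i(t)=\psi_i(\Delta_i\z+t)$. Let $g_i$ be the piecewise-linear interpolant of $h_i$ at the points of $S$, with its outermost pieces continued to infinity, and set
\[
G(\dd)=\sum_{i=1}^m g_i(\Delta_i\dd).
\]
Each $g_i$ is convex because $h_i$ is. From $|\Delta_i\z|\le h_i(0)\le B$ we get $g_i(\pm R)\ge R-B>B\ge g_i(0)$. By convexity,
\begin{equation}
\label{eq:model}
g_i\ge h_i\ge0\ \text{ on }[-R,R],
\qquad\qquad
g_i>B\ \text{ outside }[-R,R].
\end{equation}

Start from $\z=\mathbf 0$. In each round, find an integer vector $\dd$ that minimizes $G$ over $\R^n$ (Lemma~\ref{lem:flow}), and replace $\z$ by $\z+\dd$. This at least halves the gap $\Psi(\z)-\Psi(\z^*)$ (Lemma~\ref{lem:halving}), and in particular preserves $\Psi(\z)\le B$. The gap is an integer and starts at no more than $B<R$, so it is zero after $\log_2R$ rounds.

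\smallskip\noindent{\em Running time.}
Let $\Lambda=\log(mW/\eps)$, which is $\log^{O(1)}m$. Since $B\le m(Q^3W^{p+1}+2)$, both $|S|$ and the number of rounds are $O(\Lambda)$. We evaluate $\psi_i$ only at integers $|t|\le2R$, where its values have $O(\Lambda)$ bits. So we make $O(\Lambda)$ calls to Fact~\ref{fact:flow}, each with $O(m\Lambda)$ arcs and $\log U=O(\Lambda)$, and do $m\Lambda^{O(1)}$ other work. The total time is $m^{1+o(1)}$, and all calls succeed with high probability by a union bound.
\end{proofof}

\begin{lemma}
\label{lem:flow}
One call to Fact~\ref{fact:flow}, with $O(m|S|)$ arcs and $U\le2R\max_{i,\,s\in S}h_i(s)$, yields a vector $\dd\in\Z^n$ that minimizes $G$ over $\R^n$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:flow}}
Write $t_+=\max\{t,0\}$. By~\eqref{eq:model}, $g_i$ attains its minimum at a point of $S$. Reading off the changes of slope on either side of that point expresses $g_i(t)$ as a constant plus a nonnegative combination of the terms $(t-s)_+$ and $(s-t)_+$ with $s\in S$. The slopes, and hence the coefficients, are multiples of $1/R$.

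For each term $\alpha(t-s)_+$, create an arc $(b_i,a_i)$ of cost $s$. For each term $\alpha(s-t)_+$, create an arc $(a_i,b_i)$ of cost $-s$. In both cases the capacity is $R\alpha$. Let $\f$ be the circulation given by Fact~\ref{fact:flow}. Then for a constant $C$ and every $\dd\in\R^n$,
\[
R\,G(\dd)-C=\sum_{e=(a,b)}u_e(d_b-d_a-\kappa_e)_+
\ \ge\sum_{e=(a,b)}f_e(d_b-d_a-\kappa_e)=-\sum_ef_e\kappa_e ,
\]
where the last step is flow conservation. The right side does not depend on $\dd$. By~\eqref{eq:slack}, the vector $\dd$ from Fact~\ref{fact:flow} attains equality.
\end{proofof}

\begin{lemma}
\label{lem:halving}
If $\dd\in\Z^n$ minimizes $G$ over $\R^n$, then $\Psi(\z+\dd)\le\frac12\bigl(\Psi(\z)+\Psi(\z^*)\bigr)$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:halving}}
We have $G(\dd)\le G(\mathbf 0)=\Psi(\z)\le B$. By~\eqref{eq:model}, every $\Delta_i\dd$ therefore lies in $[-R,R]$, and $\Psi(\z+\dd)\le G(\dd)$.

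Fix $i$ and let $t=\Delta_i(\z^*-\z)$. This is an integer with $|t|\le\Psi(\z^*)+\Psi(\z)<R$. If $t\ne0$, some $s\in S$ lies between $t/2$ and $t$, endpoints included. Convexity of $g_i$, followed by convexity of $h_i$, gives
\begin{equation}
\label{eq:key}
g_i(t/2)-g_i(0)\ \le\ \frac{t}{2s}\bigl(g_i(s)-g_i(0)\bigr)
\ =\ \frac{t}{2s}\bigl(h_i(s)-h_i(0)\bigr)
\ \le\ \frac12\bigl(h_i(t)-h_i(0)\bigr).
\end{equation}
Thus $g_i(t/2)\le\frac12(h_i(0)+h_i(t))$, which also holds when $t=0$. Summing over $i$,
\[
G(\dd)\le G\Bigl(\frac{\z^*-\z}{2}\Bigr)\le\frac{\Psi(\z)+\Psi(\z^*)}{2},
\]
as required.
\end{proofof}

This completes the proof of Theorem~\ref{thm:main}. The same argument has two further consequences.

\medskip\noindent\textbf{Other losses.} Theorem~\ref{thm:main} remains true if $t^p$ is replaced by any nondecreasing convex loss $\rho$ that satisfies $0\le\rho(t)\le(2+t)^{O(1)}$ and can be evaluated efficiently, such as the Huber loss. Take $L=W\rho(2nW+1)$. The growth bound keeps all numbers at $O(\Lambda)$ bits, and nothing else changes.

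\medskip\noindent\textbf{Nearly-linear time.} A recent preprint of \citet[Theorem~2.1]{Wice26} computes exact minimum-cost flows with integer data bounded by $U$ in expected time $O((n+M)\log^{O(1)}(n+U))$. The shortest-path algorithm behind Fact~\ref{fact:flow} already runs in nearly-linear expected time. Granting that preprint, our reduction solves $\ell_p$ QRJA to any additive error $\eps\in(0,\frac12)$ in expected time $O(m\log^{O(1)}(mW/\eps))$. Theorem~\ref{thm:main} does not depend on this.

\subsection{Constant-Factor Hardness When $p<1$}
\label{sec:hardness}

As in \citet{XZCC24}, the starting point is Max-Cut.

\begin{definition}[Max-Cut]
Given an undirected graph $(V,E)$, find a set of vertices that maximizes the number of edges with exactly one endpoint in the set.
\end{definition}

There is a constant $\beta>0$ such that approximating Max-Cut within a factor $1-\beta$ is NP-hard \citep{PY91,ALMSS98}.

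\medskip\noindent\textbf{Reduction from Max-Cut.} The candidates are the vertices. Each edge $\{u,v\}$ contributes the judgments $(u,v,1)$ and $(v,u,1)$, both of weight $1$. This is the edge gadget of \citet{XZCC24}. They also add two candidates and $2|V|+1$ heavy judgments to force all scores into $\{0,1\}$. We omit these, and instead round the scores to integers and split the vertices by parity. Appendix~\ref{app:proofs} gives the short proof.

\begin{theorem}
\label{thm:hard}
For every $p\in(0,1)$ there is a $\delta>0$ such that approximating $\ell_p$ QRJA within a factor $1+\delta$ is NP-hard, even if $w_i=y_i=1$ for all $i$.
\end{theorem}

\section{Related Work}
\label{sec:related}

\noindent\textbf{Judgment aggregation and flows.} Theorem~\ref{thm:main}, and Theorem~\ref{thm:hard} with the factor $1+\Omega(1/n^2)$ and general weights, are due to \citet{XZCC24}. Lemma~\ref{lem:flow} is the classical duality between circulations and potentials \citep{AMO93}, which \citet{ZCC19} applied to the $\ell_1$ rule. We proved it only to keep the paper self-contained.

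\medskip\noindent\textbf{Piecewise-linear approximation.} Solving a separable convex problem through a sequence of piecewise-linear ones is an old method. \citet{HS90} use uniform grids and a proximity theorem, and their number of pieces per term grows polynomially with the dimension. Minimizing $\Psi$ is an instance of the convex cost integer dual network flow problem of \citet{AHO03}. These works give polynomial running times. For almost-linear time, it matters that each of our terms has only $O(\log R)$ pieces.

\medskip\noindent\textbf{Iterative refinement.} Reaching high accuracy by repeatedly minimizing a coarse model of the remaining problem is the approach of \citet{AKPS19} to $\ell_p$ regression. The closest precedent for Lemma~\ref{lem:halving} is in the work of \citet[Sections~2.2 and~7.1]{CPW21} on flow diffusion. They compress a convex piecewise-quadratic vertex function $h$ by rounding its breakpoints to powers of $1.1$, obtain a function $g$ with $2h(t/2)\le g(t)\le h(t)$, and use it within iterative refinement. We take from them the idea of geometric breakpoints and comparison at half the step. Here it is applied to chords of arbitrary convex edge losses, which makes each subproblem a linear flow problem.

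\medskip\noindent\textbf{General convex solvers.} \citet[Theorem~10.13]{CKLPPS22} handle convex flow costs by extending their interior point method to self-concordant barriers. Our proof does not use that extension. \citet{JLSZ26} minimize sums of convex functions of two variables each, given suitable barriers. Their setting is more general than QRJA, and their running time in our notation is $m+n\sqrt m$ up to logarithmic factors.

\section{Conclusion}
\label{sec:conclusion}

For every $p\ge1$, $\ell_p$ QRJA reduces to polylogarithmically many linear minimum-cost circulations, by an argument that rests on convexity in one variable. For $p<1$, it is hard to approximate within a constant factor even without weights. \citet{XZCC24} asked for practical algorithms when $p\ne1,2$. Our reduction can be run with any exact minimum-cost flow code that supports large enough integers, but we have not tested it, and its practical performance remains open.

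\appendix

\section{Deferred Proof from Section~\ref{sec:theory}}
\label{app:proofs}

\begin{proofof}{Theorem~\ref{thm:hard}}
In the constructed instance,
\[
F(\x)=\sum_{\{u,v\}\in E}\lambda(x_u-x_v),\qquad\text{where }\ \lambda(t)=|t-1|^p+|t+1|^p .
\]
Let $\gamma=2-2^p>0$. Then $\lambda(0)=2$, $\lambda(\pm1)=2-\gamma$, and $\lambda(t)\ge2$ for all other integers $t$. So the indicator vector of a cut of size $k$ has loss $2|E|-\gamma k$. Conversely, if splitting the coordinates of $\z\in\Z^V$ by parity gives a cut of size $k$, then $F(\z)\ge2|E|-\gamma k$, because every edge with difference $\pm1$ is cut.

Given $\x\in\R^V$, choose $\theta\in[0,1)$ uniformly and put $z_v=\lfloor x_v+\theta\rfloor$ for all $v$. This is standard random-shift rounding. The difference $z_u-z_v$ has mean $t=x_u-x_v$ and takes values in $\{\lfloor t\rfloor,\lceil t\rceil\}$. Since $\lambda$ is concave between consecutive integers, $\mathbb E\,F(\z)\le F(\x)$. At most $|V|+1$ vectors $\z$ occur, so we can list their parity cuts in polynomial time. The size $k$ of the largest one satisfies
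\[
2|E|-\gamma k\le F(\x).
\]

Let $k^*\ge|E|/2$ be the size of a maximum cut. We have shown that $\min F=2|E|-\gamma k^*\le4k^*$. If $F(\x)\le(1+\delta)\min F$, then $\gamma(k^*-k)\le\delta\min F\le4\delta k^*$. For $\delta=\beta\gamma/4$, this gives $k\ge(1-\beta)k^*$, and finding such a cut is NP-hard.
\end{proofof}

\end{document}
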